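# Length of a Class of Polyhedral Set-Valued Mappings and its Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G(t)=\{z\in\mathbb R^m \mid Az\le b+tv\}$, $0\le t\le 1$, be given by $n$ inequalities and have nonempty values in the unit ball. We study the mean norm of its directional derivative in the sense of Tyurin and Banks & Jacobs, that is, its length in the Hausdorff metric. For fixed $m\ge2$ and a large Lipschitz constant $\gamma$, the greatest possible length has order $(\log\gamma)^{(m-1)/(m+1)}$. In terms of $n$ alone, it has order $n^{(m-1)/(m+1)}$ for $m=2,3,4$, and for $m=5$ up to a logarithmic factor. This law fails for every $m\ge7$, and $O(m)$ inequalities can produce a length exponential in $m$. For the optimal sets of the corresponding linear programs, the greatest length has order $n^{\lfloor m/2\rfloor}$ for each fixed $m\ge2$.

*Keywords:* Set-valued mapping, directional derivative, Hausdorff metric, Lipschitz constant, perturbed linear programming

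*2020 Mathematics Subject Classification:* 49J53, 52B11, 54C60, 90C05, 90C31

## 1. Introduction

The dependence of a polyhedron on its right-hand side has been measured by global Lipschitz constants, see Hoffman (1952) and Li (1994). It has also been measured by set-valued derivatives in the sense of Tyurin (1965) and Banks and Jacobs (1970), see Pecherskaya (1986). Xia, Wang and Zhang (2003) brought the two approaches together. Under nondegeneracy assumptions, they used such a derivative to obtain a constant for the optimal sets of a linear program which depends on the base point and does not exceed Li's. We ask how large the derivative can be *on average* when the right-hand side runs along a segment.

We write $B$ for the Euclidean unit ball, $\rho_H$ for the Hausdorff distance, $\delta^*(\cdot\mid S)$ for the support function of $S$, and $\mathbf e$ for a vector of ones. Positive constants $c,C$ are absolute, while $c_m,C_m$ depend only on the subscript. All may change from line to line. We put
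$$\alpha_m=\frac{m-1}{m+1}.$$

**Definition 1.1.** Let $X$ map an interval to nonempty compact convex sets. A pair $[X_t^+,X_t^-]$ of such sets is a *directional derivative* of $X$ at $t$, in the direction $+1$, if
$$\rho_H\big(X(t+\tau)+\tau X_t^-,\ X(t)+\tau X_t^+\big)=o(\tau)\qquad(\tau\downarrow0).$$
Its norm $\gamma_X(t)=\rho_H(X_t^+,X_t^-)$ is the *speed* of $X$.

We call $X$ *affine* on $[t',t'']$ if $X((1-\theta)t'+\theta t'')=(1-\theta)X(t')+\theta X(t'')$ for $0\le\theta\le1$. Its derivative on $[t',t'')$ is then $(t''-t')^{-1}[X(t''),X(t')]$. All mappings below are piecewise affine.

**Definition 1.2.** The *length* of a piecewise affine mapping $X$ on an interval $I$ is $L(X;I)=\int_I\gamma_X(t)\,dt$. We write $L(X)$ for its length on the whole domain.

The length of an affine piece is the distance between its end values. Thus $L(X)$ is also the total variation of $X$ in the metric $\rho_H$.

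Consider the mapping
$$G(t)=\{z\in\mathbb R^m\mid Az\le b+tv\},\qquad 0\le t\le1, \tag{1}$$
where $A$ is a real $n\times m$ matrix and $m\ge2$. Our only assumption is the following.

**AM** $\quad\emptyset\ne G(t)\subset B$ for every $t\in[0,1]$.

The vertices of $G(t)$ move with velocities $A_I^{-1}v_I$, where $A_I$ is a nonsingular $m\times m$ submatrix. Hence $\gamma_{2,2}(A)\|v\|$ is a Lipschitz constant of $G$, where $\gamma_{2,2}(A)=\max_I\|A_I^{-1}\|$ is Li's constant. Let $\Lambda_m(n)$ be the supremum of $L(G)$ over all systems (1) with at most $n$ rows that satisfy AM. We prove the following for such systems.

**(a)** If $G$ is $\gamma$-Lipschitz, then $L(G)\le C_m\log^{\alpha_m}(2+\gamma)$. This order is attained in every dimension, even with $\gamma=\gamma_{2,2}(A)\|v\|$.

**(b)** For $m=2,3,4$, the order of $\Lambda_m(n)$ is exactly $n^{\alpha_m}$. For $m=5$ this holds up to a factor $(\log n)^{1/3}$. For every $m\ge7$, $\Lambda_m(n)$ is larger by a power of $n$. The case $m=6$ is not decided here.

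**(c)** Uniformly for $m\ge3$ and $n\ge Cm$, the order of $\log\Lambda_m(n)$ is $m\log(n/m)$. In particular, no polynomial in $m$ and $n$ bounds the mean speed.

**(d)** For the sets of minimizers of a linear function over $G(t)$, the greatest length has order $n^{\lfloor m/2\rfloor}$ for fixed $m$.

The closest earlier work we know concerns finiteness of length. Bolte, Daniilidis, Ley and Mazet (2010) related the Hausdorff length of sublevel mappings to the Kurdyka–Łojasiewicz inequality, and constructed a convex function in the plane for which this length is infinite. Related finiteness results for definable data are due to Daniilidis and Drusvyatskiy (2017) and D'Acunto and Kurdyka (2021). For (1), the standard estimates give $L(G)\le\gamma$ and, by counting affine pieces, $L(G)\le C_mn^{\lceil m/2\rceil}$. For $m=3$ the latter is $n^2$, whereas the true order is $\sqrt n$.

Parametric linear programs with exponentially many pieces go back to Murty (1980). The number of pieces alone cannot give (c), since integer data of polynomial size have polynomial length (Remark 4.3). Our construction uses two variables that overtake each other on widely separated scales. This device comes from the central paths of Allamigeon, Benchimol, Gaubert and Joswig (2018). The additional step is to convert motions on all these scales into motions visible on a single scale.

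Section 2 contains the upper bounds and Section 3 the constructions. Linear programs are treated in Section 4.

## 2. Upper bounds for the length

We use McMullen's upper bound theorem [12] in the following form: a polytope in $\mathbb R^k$ given by $n$ inequalities has at most $C_kn^{\lfloor k/2\rfloor}$ vertices. The first lemma is standard, compare Walkup and Wets (1969).

**Lemma 2.1.** *A mapping (1) with nonempty bounded values is piecewise affine. The number of pieces is at most $\binom{n+2}{m+1}$, and at most $C_mn^{\lceil m/2\rceil}$.*

**Proof.** The graph $\Gamma=\{(z,t)\mid 0\le t\le1,\ z\in G(t)\}$ is a polytope in $\mathbb R^{m+1}$ given by $n+2$ inequalities. Let $t'<t''$ be consecutive heights of its vertices. All vertices of $\Gamma\cap\{t'\le t\le t''\}$ lie in the two end sections, so this polytope is their convex hull. Hence $G$ is affine on $[t',t'']$. Both stated numbers bound the number of vertices of $\Gamma$. □

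An *increasing system* is a mapping
$$K(s)=\{z\mid Az\le p+sq\},\qquad 0\le s\le1,$$
with $p,q\ge0$ and $K(1)$ bounded. Its restriction to $[s',s'']$ is again an increasing system after a change of parameter and a move of the origin to any point of $K(s')$.

Let $X$ be a linear image of an increasing system. Each function $s\mapsto\delta^*(u\mid X(s))$ is concave and nondecreasing, and $\gamma_X(s)$ is the largest of their right derivatives over $\|u\|=1$. Therefore $\gamma_X$ is nonincreasing. Choosing $u$ to realize the speed on the last piece of $[s',s'']$, we also obtain
$$\rho_H(X(s'),X(s''))\ge(s''-s')\inf_{s'<s<s''}\gamma_X(s). \tag{2}$$

**Lemma 2.2.** *If $G$ satisfies AM, there is an increasing system $K$ with the same matrix such that $K(1)\subset B$ and $L(G)\le C(1+L(K))$. If $G$ is $\gamma$-Lipschitz, then $K$ is $C(1+\gamma)$-Lipschitz.*

**Proof.** Reversing $t$ if necessary, assume that $[0,1/2]$ carries at least half the length. Take $z_0\in G(0)$ and $z_1\in G(1)$. Put $z_t=(1-t)z_0+tz_1$, $p=b-Az_0$ and $q=b+v-Az_1$. For $t\le1/2$ and $s=t/(1-t)$, one has
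$$G(t)=z_t+(1-t)K(s),\qquad K(s)=(1+s)(G(t)-z_t)\subset4B.$$
The first identity gives $L(G;[0,1/2])\le3+L(K)$, and the second gives the Lipschitz bound. Finally, divide $p$ and $q$ by $4$. □

Part (i) of the next lemma is a cap-packing argument of a familiar kind. Parallel bodies are used in a similar way by Dudley (1974). Part (ii) shows that thin sets obey a better bound.

**Lemma 2.3.** *Let $K_0\subset\dots\subset K_N\subset B\subset\mathbb R^d$ be nonempty compact convex sets, and let $\rho_j=\rho_H(K_{j-1},K_j)$.*

(i) *One has $\sum_j\rho_j^{(d+1)/2}\le C_d$. Hence any $k$ of the $\rho_j$ have sum at most $C_dk^{\alpha_d}$.*

(ii) *If $d\ge2$, $0<\beta\le1$, and the last coordinate has modulus at most $\beta^3$ on $K_N$, then*
$$\sum_j\rho_j\le C_d\big(\beta^{2/(d+1)}N^{\alpha_d}+\beta^{1-d}\big).$$

**Proof.** Choose $z_j\in K_j$ and a unit vector $u_j$ with $\langle u_j,z_j-z\rangle\ge\rho_j$ for all $z\in K_{j-1}$. The cap
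$$D_j=z_j+\{w\in B\mid\langle u_j,w\rangle>1-\rho_j/2\}$$
lies in $(K_j+B)\setminus(K_{j-1}+B)$ and has volume at least $c_d\rho_j^{(d+1)/2}$. These caps are disjoint and lie in $2B$. This and Hölder's inequality give (i). Note also that $D_j\subset z_j+u_j+\sqrt{\rho_j}\,B$.

For (ii), let $T$ multiply the last coordinate by $\beta^{-2}$. The sets $TK_j$ lie in $2B$, and their last coordinates have modulus at most $\beta$. Put $\tilde u_j=T^{-1}u_j$, so that $\|\tilde u_j\|\le1$ and
$$\langle\tilde u_j,Tz_j-Tz\rangle\ge\rho_j\qquad(z\in K_{j-1}).$$
Let $u_j'$ consist of the first $d-1$ coordinates of $u_j$. We distinguish three kinds of indices.

The indices with $\rho_j>\beta^2$ contribute at most $C_d\beta^{1-d}$, by (i).

If $\|u_j'\|\le\beta$, then $\|\tilde u_j\|\le2\beta$, so $\rho_j\le2\beta\rho_H(TK_{j-1},TK_j)$. By (i), these indices contribute at most $C_d\beta N^{\alpha_d}$.

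For the remaining indices, the last coordinate of $\tilde u_j/\|\tilde u_j\|$ has modulus at most $\beta$. Form the caps of height $\rho_j/2$ as above, using this unit vector and the point $Tz_j$. They are disjoint, lie in $3B$, and have last coordinates of modulus at most $3\beta$. Thus $\sum\rho_j^{(d+1)/2}\le C_d\beta$ over these indices, and Hölder's inequality finishes the proof. □

For an interval $I$ and an integer $\ell\ge1$, let $I^\ell$ be the initial segment of $I$ of relative length $2^{-\ell}$.

**Lemma 2.4.** *Let $X$ be a linear image of an increasing system, with $X(1)\subset2B\subset\mathbb R^d$. For non-overlapping intervals $I_1,\dots,I_N$,*
$$\sum_iL(X;I_i\setminus I_i^\ell)\le\min\{8N\ell,\ C_d(N\ell)^{\alpha_d}\}.$$

**Proof.** Parametrize $I_i$ by $[0,1]$. By (2) and the monotonicity of the speed,
$$L(X;[2^{-j},2^{1-j}])\le2\rho_H(X(2^{-j-1}),X(2^{-j})),\qquad j=1,\dots,\ell.$$
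Altogether, the right-hand sides involve $N\ell$ non-overlapping intervals. Each distance is at most $4$, and Lemma 2.3(i) applies to their sum. □

The next lemma says that, for a projection of an increasing system, the number of relevant scales is governed by the dimension of the kernel.

**Lemma 2.5.** *Let $K$ be an increasing system with $n$ rows in the variables $(x,y)\in\mathbb R^d\times\mathbb R^k$, $k\ge1$, and let $X$ be its projection on $\mathbb R^d$. Let $0<\eta,\kappa<1$ and $R=1+2/\eta$. Suppose that $\eta B\times\{0\}\subset K(0)$ and $X(1)\subset2B$. Then $[0,1]$ can be divided into at most $C_kn^{\lceil k/2\rceil}$ intervals $[s',s'']$, on each of which*
$$\rho_H\big(X(s'),X((1-\theta)s'+\theta s'')\big)\le2\kappa\qquad\text{for }0\le\theta\le\frac{\kappa^2}{12R^2n}. \tag{3}$$

**Proof.** Write the rows as $a_i^Tx+\hat a_i^Ty\le p_i+sq_i$, or
$$a_i^Tx-f_i(y,s)\le p_i,\qquad\text{where } f_i(y,s)=sq_i-\hat a_i^Ty.$$
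By hypothesis $\eta\|a_i\|\le p_i$, so $|a_i^Tx|\le(R-1)p_i$ on $2B$. Hence $(x,y)\in K(s)$ implies that $y$ belongs to
$$Y(s)=\{y\mid f_i(y,s)\ge-Rp_i,\ i=1,\dots,n\}.$$
A recession direction $y$ of $Y(1)$ would give a recession direction $(0,y)$ of $K(1)$. Thus $Y$ is an increasing system in $\mathbb R^k$.

The functions $F_i(s)=\max_{y\in Y(s)}f_i(y,s)$ are continuous, nonnegative and nondecreasing. Put $H=6R^2n/\kappa$. Cut $[0,1]$ at the ends of the affine pieces of $Y$ and, for each $i$, at the least $s$ with $F_i(s)\ge Hp_i$, if there is one. Lemma 2.1 bounds the number of intervals. On each interval $[s',s'']$, call row $i$ *loose* if $F_i(s')\ge Hp_i$. All other rows satisfy $F_i(s'')\le Hp_i$.

Let $\bar y\in Y(s')$ be the average of $n$ points attaining $F_1(s'),\dots,F_n(s')$. Then $f_i(\bar y,s')\ge-Rp_i$ for every row, and $f_i(\bar y,s')\ge(H/n-R)p_i$ for the loose rows.

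Take $\theta$ as in (3), so that $\theta H\le\kappa/2$. Let $s=(1-\theta)s'+\theta s''$ and $(x,y)\in K(s)$. Since $Y$ is affine on the interval, $y=(1-\theta)y'+\theta y''$ with $y'\in Y(s')$ and $y''\in Y(s'')$. Set
$$\beta=\frac{\kappa}{2R},\qquad x^*=(1-\kappa)x,\qquad y^*=(1-\kappa)(1-\theta)y'+\beta\bar y.$$
The two weights in $y^*$ have sum at most $1$, and $f_i(0,s')\ge0$. Therefore
$$a_i^Tx^*-f_i(y^*,s')\le(1-\kappa)\big[a_i^Tx-(1-\theta)f_i(y',s')\big]-\beta f_i(\bar y,s'). \tag{4}$$

For a loose row, the right side of (4) is at most $(2R-\beta H/n+\beta R)p_i\le0$. For any other row, the bracket equals
$$a_i^Tx-f_i(y,s)+\theta f_i(y'',s'')\le(1+\kappa/2)p_i.$$
The right side of (4) is then at most $((1-\kappa)(1+\kappa/2)+\kappa/2)p_i\le p_i$.

Thus $(x^*,y^*)\in K(s')$. We have shown that $(1-\kappa)X(s)\subset X(s')\subset X(s)$, which gives (3). □

**Lemma 2.6.** *Let $K$ be an increasing system with $n$ rows in $\mathbb R^m$. Suppose that $K(1)\subset B$ and that $K(0)$ contains a ball of radius $\eta\in(0,1)$. Then*
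$$L(K)\le C_mn^{\alpha_m}\big(1+n^{-1/(m+1)^2}\log^2(2/\eta)\big).$$

**Proof.** Delete the zero rows and normalize the others to $\|a_i\|=1$. The inradius of $K(s)$ is continuous and nondecreasing. Divide $[0,1]$ into intervals $I_\nu$, $1\le\nu\le\lceil\log_2(1/\eta)\rceil$, on which it lies in $[2^{-\nu},2^{1-\nu}]$. Some of these intervals may be empty. Fix $\nu$, and translate so that $2^{-\nu}B\subset K(s)\subset2B$ on $I_\nu$.

Let $s$ be interior to $I_\nu$ and to an affine piece. Call a row *active* if it holds with equality somewhere on $K(s)$. The active rows alone define $K(s)$. If $q^*$ is the largest $q_i$ among them, we claim that
$$q^*\le\gamma_K(s)\le2^{\nu+1}q^*. \tag{5}$$
For an active row, the function $\delta^*(a_i\mid K(\cdot))$ is bounded above by the right-hand side of that row, with equality at $s$. Its derivative at $s$ is therefore $q_i$, which proves the first inequality. All right-hand sides at $s$ are at least $2^{-\nu}$. Hence $K(s+\tau)\subset(1+2^\nu q^*\tau)K(s)$ for $\tau>0$, which proves the second.

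By (5), the speed on $I_\nu$ takes its values in at most $(\nu+1)n$ ranges of the form $[\lambda,2\lambda]$ with $\lambda\ge0$. Since the speed is monotone, $I_\nu$ splits into at most $(\nu+1)n$ intervals on each of which it stays in one range. By (2), the length of $K$ on each of these is at most twice the distance between its end values.

By John's theorem, a convex body in $\mathbb R^m$ lies in the $m$-fold concentric dilate of an inscribed ellipsoid. So, after a rotation, the last coordinate has modulus at most $4m2^{-\nu}$ on all sets $K(s)$, $s\in I_\nu$. Apply Lemma 2.3(ii) to the sets $K(s)/(4m)$, with
$$\beta=\max\{2^{-\nu/3},\ n^{-1/(2m+2)}\}.$$
This gives
$$L(K;I_\nu)\le C_m\Big[(\nu n)^{\alpha_m}\big(2^{-2\nu/(3m+3)}+n^{-1/(m+1)^2}\big)+n^{\alpha_m/2}\Big].$$
Sum over $\nu$, using $\alpha_m/2\ge(m+1)^{-2}$. □

**Theorem 2.7.** *If $G$ satisfies AM and is $\gamma$-Lipschitz, then*
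$$L(G)\le\min\{C\log(2+\gamma),\ C_m\log^{\alpha_m}(2+\gamma)\}.$$

**Proof.** Take $K$ from Lemma 2.2 and $\ell=\lceil\log_2(2+\gamma)\rceil$. The Lipschitz bound gives $L(K;[0,2^{-\ell}])\le C$. Lemma 2.4 with $N=1$ bounds the rest. □

**Theorem 2.8.** *For $n>m\ge2$, one has $\Lambda_m(n)\le2\binom{n+2}{m+1}$ and*
$$\Lambda_m(n)\le C_m\Big(n^{\alpha_m}+\max_{1\le d<m}\big(n^{\lceil(m-d)/2\rceil}\log n\big)^{\alpha_d}\Big). \tag{6}$$

**Proof.** Each affine piece has length at most $2$, so the first bound follows from Lemma 2.1.

By Lemma 2.2, it suffices to prove (6) for an increasing system with $K(1)\subset B$. Put $\varepsilon=n^{-m}$. By Lemma 2.1, $K$ has at most $C_m/\varepsilon$ pieces. We divide $[0,1]$ according to the dimension that $K(s)$ has at resolution $\varepsilon$.

Start with $s_0=0$ and $V_0=\{0\}$. Given $s_d$ and $V_d$, let $s_{d+1}$ be the least $s\ge s_d$ for which $K(s)$ has a point $z_{d+1}$ at distance at least $\varepsilon$ from $V_d$. Put $V_{d+1}=V_d+\mathbb Rz_{d+1}$. If there is no such $s$, set $s_{d+1}=1$ and stop. This happens at the latest for $d=m$.

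Consider a nondegenerate interval $E=[s_d,s_{d+1}]$, and let $X$ be the orthogonal projection of $K$ on $V_d$. On $E$ one has $\rho_H(K(s),X(s))\le\varepsilon$. Comparing the two mappings piece by piece gives
$$L(K;E)\le L(X;E)+C_m.$$
This settles $d=0$. For $d\ge1$, the simplex $\operatorname{conv}\{0,z_1,\dots,z_d\}\subset K(s_d)$ has $d$-volume at least $\varepsilon^d/d!$ and lies in $B$. It therefore contains a $d$-dimensional ball of radius $\eta=c_m\varepsilon^d$. For $d=m$, Lemma 2.6 now gives $L(K;E)\le C_mn^{\alpha_m}$.

For $1\le d<m$, move the origin to the centre of this ball. Apply Lemma 2.5 on $E$, with $k=m-d$ and $\kappa=\varepsilon$. We obtain $N\le C_mn^{\lceil(m-d)/2\rceil}$ intervals $I_i$ and an integer $\ell\le C_m\log n$ such that any two values of $X$ on $I_i^\ell$ are within $2\varepsilon$ of each other. The segments $I_i^\ell$ consist of at most $N+C_m/\varepsilon$ affine pieces in all, so they contribute at most $C_m$. By Lemma 2.4, the rest of $E$ contributes at most $C_m(N\ell)^{\alpha_d}$. Summing over $d$ proves (6). □

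## 3. Lower bounds for the length

We first arrange many small cells along nested paraboloids, so that each cell lies beyond all the earlier ones.

**Lemma 3.1.** *Let $d\ge2$ and $r\ge1$ be integers, and let $N=r^{d+1}$. There are invertible affine maps $T_1,\dots,T_N$ of $\mathbb R^d$, with last coordinates $g_1,\dots,g_N$, such that:*

(i) *their linear parts have integer entries of modulus at most $C_dr^2$;*

(ii) *the cells $Q_i=T_i^{-1}([0,1]^d)$ lie in $B$;*

(iii) *$T_jx\le0$ for $x\in Q_i$ and $j>i$;*

(iv) *$g_j(x)\le(2d+2)^{i-j}$ for $x\in Q_i$ and $j<i$.*

**Proof.** Use coordinates $(\xi,\zeta)\in\mathbb R^{d-1}\times\mathbb R$. List all pairs
$$(w_j,l_j)\in(d+1)\big(\{1,\dots,r\}^{d-1}\times\{1,\dots,r^2\}\big)$$
in an order in which $l_j$ is nondecreasing. Define the affine maps
$$g_j=\zeta+\|\xi\|^2-\|\xi-w_j\|^2-l_j,\qquad T_j=(\xi-w_j+g_j\mathbf e,\ g_j).$$
On $Q_i$ one has $\|\xi-w_i\|_\infty\le1$ and $0\le\zeta+\|\xi\|^2-l_i\le d$. With $D=\|\xi-w_j\|$, every coordinate of $T_j$ on $Q_i$ is therefore at most
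$$l_i-l_j+d+D-D^2.$$
If $l_j>l_i$, this is at most $-1+1/4$. If $l_j=l_i$ and $j\ne i$, then $D\ge d$, and it is at most $2d-d^2\le0$. This proves (iii). For $j<i$, one has $g_j\le(d+1)(i-j)+d$ on $Q_i$, which proves (iv).

On all cells, $\|\xi\|\le C_dr$ and $|\zeta|\le C_dr^2$. The substitution $(\xi,\zeta)=C_d'(rx_1,\dots,rx_{d-1},r^2x_d)$, with a large integer $C_d'$, gives (i) and (ii). □

**Lemma 3.2.** *For $d\ge2$ and $r\ge1$, there is an increasing system in $\mathbb R^d$ with $r^{d+1}+2d$ rows such that*
$$K(1)\subset B,\qquad L(K)\ge c_dr^{d-1},\qquad\gamma_{2,2}(A)\|q\|\le\exp(C_dr^{d+1}).$$

**Proof.** Let $M=2d+2$ and
$$K(s)=\{x\in[-1,1]^d\mid g_j(x)\le sM^{N-j},\ j=1,\dots,N\}.$$
By Lemma 3.1, the point $T_i^{-1}\mathbf e$ belongs to $K(M^{i-N})$, and $g_i=1$ at this point. On $K(M^{i-1-N})$ one has $g_i\le1/M$. These two sets are thus at distance at least $c_dr^{-2}$. Summing over $i$ gives $L(K)\ge c_dr^{d-1}$.

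The matrix is integral, so Cramer's rule gives $\gamma_{2,2}(A)\le C_dr^{2d}$. Also $\|q\|\le M^N$. Finally, move the origin to $T_1^{-1}0\in K(0)$ and divide the right-hand sides by $2\sqrt d$. □

Let $\lambda_d(m,n)$ be the supremum of $L(\pi K)$ over increasing systems $K$ with at most $n$ rows in $\mathbb R^m$ and linear maps $\pi:\mathbb R^m\to\mathbb R^d$ with $\pi K(1)\subset B$. It is nondecreasing in $d$, and
$$\Lambda_m(n)\ge\tfrac12\lambda_d(m,n),\qquad\Lambda_{m+1}(n+2)\ge\Lambda_m(n). \tag{7}$$
For the first inequality, take $U=(\pi^T\pi+\varepsilon I)^{1/2}$ with small $\varepsilon>0$. Then $UK(1)\subset2B$ and $\|\pi U^{-1}\|\le1$, so $L(UK)\ge L(\pi K)$. For the second, add a variable constrained to be zero.

The next lemma is the main step. It runs one given system $N$ times, on successively larger scales, while using its rows only once. The $i$-th run is reproduced in the cell $Q_i$.

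**Lemma 3.3.** *For $d\ge2$ and $r\ge1$,*
$$\lambda_d\big(m+d+2,\ n+(d+2)r^{d+1}+2d+2\big)\ge c_dr^{d-1}\lambda_d(m,n).$$

**Proof.** Let $K(s)=\{z\mid Az\le p+sq\}$ and $\pi$ be as in the definition of $\lambda_d(m,n)$. Write $h(s,u)=\delta^*(u\mid\pi K(s))$. Choose finitely many non-overlapping intervals $[s_\nu',s_\nu'']\subset(0,1]$ and unit vectors $u_\nu$ such that the nonnegative numbers
$$\Delta_\nu=h(s_\nu'',u_\nu)-h(s_\nu',u_\nu)$$
have sum at least $L(\pi K)/2$. Keep only those $u_\nu$ that lie in an orthant with the largest contribution. After changing the signs of some coordinates of $\pi$, we have
$$u_\nu\ge0,\qquad\sum_\nu\Delta_\nu\ge2^{-d-1}L(\pi K). \tag{8}$$

Take $T_1,\dots,T_N$ from Lemma 3.1 and a large number $M$. For $0\le t\le M^{3N}$, consider the following system in $(x,z,\sigma,\tau)\in\mathbb R^d\times\mathbb R^m\times\mathbb R^2$, where $j=1,\dots,N$:
$$x\in[-1,1]^d,\qquad\sigma\ge0,\quad\tau\ge0,\qquad Az\le\sigma p+\tau q, \tag{9}$$
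$$\sigma\le M^j+tM^{-2j-1},\qquad\tau\le M^{j-1}+tM^{-2j}, \tag{10}$$
$$3T_jx\le M^{-j}(2\sigma\mathbf e+\pi z). \tag{11}$$
It has the required numbers of rows and variables, and its solution sets are bounded. The parameter enters only the right-hand sides, with nonnegative coefficients. The point $(T_1^{-1}0,0,0,0)$ is feasible at $t=0$. So (9)–(11) is an increasing system after a translation and a rescaling of $t$. Let $X(t)$ be its projection on the $x$-space.

Fix $i\in\{1,\dots,N\}$, $s\in(0,1]$ and $u\ge0$. We claim that
$$\lim_{M\to\infty}\ \max_{x\in X(sM^{3i})}3\langle u,T_ix\rangle=2\langle u,\mathbf e\rangle+h(s,u). \tag{12}$$

For the upper bound, let $t=sM^{3i}$ and $\mu=1+1/(sM)$. The rows (10) with $j=i$ give $\sigma\le\mu M^i$ and $\tau\le\mu sM^i$. Since $p,q\ge0$, (9) gives $z\in\mu M^iK(s)$. By (11) with $j=i$, the maximum in (12) is at most $\mu$ times the right side.

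For the lower bound, let $\hat z\in K(s)$ attain $h(s,u)$. Put
$$w=\tfrac13(2\mathbf e+\pi\hat z)\in[\tfrac13,1]^d,\qquad x=T_i^{-1}w\in Q_i,\qquad(z,\sigma,\tau)=M^i(\hat z,1,s).$$
This point satisfies (9). We check the other rows at $t=sM^{3i}$.

- The bound on $\sigma$ holds for $j\ge i$ because $M^j\ge M^i$. For $j<i$ it holds once $M\ge1/s$, because $tM^{-2j-1}\ge sM^{i+1}$.
- The bound on $\tau$ holds for $j\le i$ because $tM^{-2j}\ge sM^i$, and for $j>i$ because $M^{j-1}\ge M^i$.
- The rows (11) read $T_jx\le M^{i-j}w$. They hold with equality for $j=i$, and by Lemma 3.1(iii) for $j>i$. For $j<i$ they hold when $M$ is large, because $M^{i-j}w\ge(M/3)\mathbf e$ and $T_jx$ does not depend on $M$.

This proves (12).

By Lemma 3.1(i), the function $\langle u_\nu,T_i(\cdot)\rangle$ is $C_dr^2$-Lipschitz. Hence (12) yields
$$\liminf_{M\to\infty}\rho_H\big(X(s_\nu'M^{3i}),X(s_\nu''M^{3i})\big)\ge c_dr^{-2}\Delta_\nu.$$
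For large $M$, the finitely many intervals $M^{3i}[s_\nu',s_\nu'']$ do not overlap. Summing over $i$ and $\nu$ and using (8), we obtain
$$L(X)\ge c_dNr^{-2}L(\pi K)=c_dr^{d-1}L(\pi K)$$
for large $M$. After the translation, dividing the projection by $2\sqrt d$ puts its values in $B$. □

**Theorem 3.4.** *The following lower bounds hold.*

(i) *For every $m\ge2$ and all sufficiently large $\gamma$, there is a system (1) satisfying AM with $\gamma_{2,2}(A)\|v\|\le\gamma$ and $L(G)\ge c_m\log^{\alpha_m}\gamma$.*

(ii) *For every $m\ge2$ and all sufficiently large $n$, one has $\Lambda_m(n)\ge c_mn^{\alpha_m}$. Moreover, $\Lambda_7(n)\ge cn^{5/6}$ for large $n$.*

(iii) *For $m\ge3$ and $n\ge Cm$,*
$$\Lambda_m(n)\ge\Big(\frac{cn}{m}\Big)^{\frac12\lfloor(m+2)/5\rfloor}.$$

**Proof.** Part (i) and the first assertion of (ii) follow from Lemma 3.2 with $d=m$ and the largest permissible $r$.

Lemma 3.2 also gives $\lambda_3(2,\lfloor n/2\rfloor)\ge\lambda_2(2,\lfloor n/2\rfloor)\ge cn^{1/3}$. Apply Lemma 3.3 with $d=3$ and the largest $r$ such that $5r^4+8\le n/2$. This gives $\lambda_3(7,n)\ge cn^{1/2+1/3}$, and (7) completes (ii).

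For (iii), put $k=\lfloor(m+2)/5\rfloor$. Start from Lemma 3.2 with $d=3$, and apply Lemma 3.3 with $d=3$ a total of $k-1$ times. Each stage uses at most $13r^4$ rows, so
$$\lambda_3(5k-2,\ 13kr^4)\ge(cr^2)^k.$$
Since $0\le m-(5k-2)\le4$, the result follows from (7) with $r=\lfloor((n-8)/(13k))^{1/4}\rfloor$. □

**Corollary 3.5.** *For large $n$, the quantities $\Lambda_2(n)$, $\Lambda_3(n)$ and $\Lambda_4(n)$ have the exact orders $n^{1/3}$, $n^{1/2}$ and $n^{3/5}$, and*
$$cn^{2/3}\le\Lambda_5(n)\le Cn^{2/3}(\log n)^{1/3}.$$
*For each $m\ge7$, the ratio $\Lambda_m(n)/n^{\alpha_m}$ grows at least like a positive power of $n$. For $m\ge3$ and $n\ge Cm$,*
$$cm\log(n/m)\le\log\Lambda_m(n)\le Cm\log(n/m).$$

**Proof.** Combine Theorems 2.8 and 3.4. For $m\le5$, the only term of the maximum in (6) that is not $O(n^{\alpha_m})$ has $m=5$ and $d=2$. For $m=7$, one has $5/6>\alpha_7=3/4$. For $m\ge8$, the exponent in Theorem 3.4(iii) is at least $1$. The last assertion follows from Theorem 3.4(iii) and $\binom{n+2}{m+1}\le(e(n+2)/(m+1))^{m+1}$. □

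**Remark 3.6.** For $m=6$ our estimates give only $cn^{5/7}\le\Lambda_6(n)\le Cn\sqrt{\log n}$. The first dimension in which the exponent exceeds $\alpha_m$ is therefore six or seven.

## 4. Application to linear programming

Consider the perturbed linear program
$$\begin{cases}\min & \mathbf c^Tz\\ \text{s.t.} & Az\le b+tv,\end{cases}\qquad 0\le t\le1, \tag{13}$$
with feasible set $G(t)$, value $\varphi(t)$ and optimal set $S(t)$. The minimizers over a Minkowski sum are the sums of minimizers. Hence $S$ and $\varphi$ are affine wherever $G$ is, and $L(S)$ is defined.

The upper bound below is a Crofton-type argument, a method used for talwegs by D'Acunto and Kurdyka (2021). The lower bound uses iterated folding, in the spirit of Murty (1980) and Amenta and Ziegler (1999).

**Theorem 4.1.** *Let $m\ge2$. If the feasible sets of (13) satisfy AM, then $L(S)\le C_mn^{\lfloor m/2\rfloor}$. For all sufficiently large $n$, there is such a program with at most $n$ rows, a unique solution for each $t$, and $L(S)\ge c_mn^{\lfloor m/2\rfloor}$.*

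**Proof.** Let $\Gamma$ and $[t',t'']$ be as in Lemma 2.1. The graph of $S$ over $[t',t'']$ is the face of $\Gamma\cap\{t'\le t\le t''\}$ on which the nonnegative affine function $\mathbf c^Tz-\varphi(t)$ vanishes. Each vertex of this face is joined by an edge to a vertex at the opposite end, because it fails to maximize either $t$ or $-t$. These edges are parts of edges of $\Gamma$. So $\rho_H(S(t'),S(t''))$ is at most the sum of their displacements in $z$. Summing over the pieces gives
$$L(S)\le\sum_{j=1}^m\int_{-1}^1\#\{\text{edges of }\Gamma\text{ crossing the hyperplane }z_j=\theta\}\,d\theta.$$
For almost every $\theta$, the crossings are distinct vertices of a polytope given by $n+2$ inequalities in an $m$-dimensional space. There are at most $C_mn^{\lfloor m/2\rfloor}$ of them, which proves the upper bound.

For the lower bound, let $k=\lfloor m/2\rfloor$, $r\ge3$ and
$$P=\operatorname{conv}\{(j/r,\ j\bmod2,\ j^2/r^2)\mid j=0,\dots,r\}\subset[0,1]^3.$$
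This three-dimensional polytope has at most $2r$ facets. Fix the first coordinate $t$. By strict convexity of the parabola, the third coordinate has a unique minimizer on $P$, which lies on the segment between two consecutive listed points. Its second coordinate $\psi(t)$ has $r$ linear branches, each mapping onto $[0,1]$.

With $x_0=t$, impose the constraints
$$(x_{i-1},x_i,y_i)\in P,\qquad i=1,\dots,k.$$
If $m$ is odd, add a variable constrained to be zero. This is a system (1) with at most $2kr+2$ rows. The vector $(y_1,\dots,y_k)$ has a unique lexicographic minimizer on the feasible set. This minimizer is a vertex, and its coordinate $x_k$ is the $k$-th iterate of $\psi$ at $t$.

Along every edge leaving this vertex, $(y_1,\dots,y_k)$ increases strictly in the lexicographic order. The possible edge directions form a finite set depending only on $A$. Hence, for one small $\varepsilon>0$ and all $t$, the vertex is the unique minimizer of $\sum_i\varepsilon^iy_i$.

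The coordinate $x_k$ has total variation $r^k$. Divide the right-hand sides by $\sqrt m$ to obtain AM, and take $r=\lfloor(n-2)/(2k)\rfloor$. □

The long feasible-set mappings of Section 3 also occur as the sets of nearly optimal solutions of one fixed program, where only a single constraint moves.

**Theorem 4.2.** *For every sufficiently large $m$, there are a polytope $P\subset B\subset\mathbb R^m$ given by at most $Cm$ inequalities and a vector $\mathbf c$ with $\min_P\mathbf c^Tz=0$ such that the mapping*
$$t\mapsto\{z\in P\mid\mathbf c^Tz\le t\},\qquad 0\le t\le1,$$
*has length at least $2^{m}$.*

**Proof.** The systems constructed for Theorem 3.4(iii) are increasing. With a large enough absolute constant $C$, we obtain such a system $K$ in $\mathbb R^{m-1}$ with at most $Cm$ rows, $K(1)\subset B$ and $L(K)\ge2^{m+1}$. Its graph $\{(z,s)\mid 0\le s\le1,\ z\in K(s)\}$ lies in $2B$. The part of the graph where $s\le t$ projects orthogonally onto $K(t)$, and projection does not increase length. Take for $P$ the graph scaled by $1/2$, and for the objective twice the last coordinate. □

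**Remark 4.3.** Li's constant is a sharp bound for the speed of basic solutions. By Theorem 2.7, the mean speed of the feasible set under AM is at most logarithmic in $\gamma_{2,2}(A)\|v\|$. In particular, if $A$ and $v$ have integer entries of modulus at most $D$, Cramer's rule gives $L(G)\le Cm\log(nD)$. The length is thus polynomial in the size of the data, although by Corollary 3.5 it is not polynomial in $m$ and $n$.

Optimal sets admit no such logarithmic bound. In the example of Theorem 4.1 with $m=2$, the speed of $S$ lies between $r/\sqrt2$ and $(r+2)/\sqrt2$ throughout $[0,1)$. Its mean is therefore asymptotically equal to its Lipschitz constant.
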